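# Largest eigenvalue and top eigenvector of the sinc Euclidean random matrix for large Gaussian clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collective decay rates of $N$ atoms are the eigenvalues of the Euclidean random matrix $\sin|x_i-x_j|/|x_i-x_j|$. For a cloud of fixed size, its top eigenpair is described at large $N$ by a Fredholm operator. We study three-dimensional Gaussian clouds whose radius $R$ diverges with $N$, and prove limit theorems in three regimes. When $b=N/R^2$ is fixed, we find the limit law of the largest eigenvalue for every $b$. For $b<2$ this law is non-degenerate, and with positive probability three neighbouring atoms carry a finite fraction of the top eigenvector. For large $b$ the limit is deterministic and all components of the eigenvector tend to zero. When $b\to\infty$ and $N\le R^{5-\varepsilon}$, the largest eigenvalue is $b/2+(\theta+o(1))b^{1/3}$ in probability, with $\theta>0$ given by a variational formula. The Fredholm value $b/2$ is then correct to leading order, but the top eigenvector is asymptotically orthogonal to the Fredholm one. The Fredholm eigenvector is recovered for $N\gg R^5$. At the threshold, where $N/R^5$ has a positive limit, the top eigenpair converges to that of the Laplacian on the sphere plus a Gaussian random operator.

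## I. Introduction

A Euclidean random matrix is obtained by evaluating a kernel on all pairs of a random set of points [1]. Casaburi and Vivo [2] recently studied the top eigenpair of such matrices by the replica method. For a fixed kernel and a fixed distribution of points, they identify the largest eigenvalue with that of a Fredholm operator, and the top eigenvector with its principal eigenfunction sampled at the points. A rigorous theory of this limit for eigenvalues goes back to Koltchinskii and Giné [3].

The main physical motivation of [2] is cooperative emission by cold atoms. There the kernel is $\operatorname{sinc}r=\sin r/r$, with lengths measured in reduced wavelengths, and the top eigenpair describes the fastest decay channel. The largest eigenvalue also enters bounds on many-body decay, where it is computed from the continuum operator [4]. Atomic clouds, however, are typically many wavelengths across. Their radius $R$ is a second large parameter, and their optical depth is proportional to $b=N/R^2$. It is therefore important to know when the Fredholm description survives the joint limit, and what replaces it otherwise.

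Only part of this picture is available. Angelone, Cunden, Facchi and Viggiano [5] prove convergence of eigenvalues and eigenvectors to those of the continuum operator, but at fixed $R$. At fixed $b$, Skipetrov and Goetschy [6] approximate the eigenvalue density by a Marchenko–Pastur law. Viggiano and co-workers [7, 8] study the bulk and the lower edge, mostly numerically. Empirical laws for the largest width of the related non-Hermitian Hamiltonian appear in [9]. In harmonic analysis, Mulherkar [10] bounds the norm of a closely related random operator by $O(R^{\epsilon})$ at the same density. These works do not determine the top eigenpair when $N$ and $R$ both diverge.

Here we do so for the Gaussian cloud in three dimensions, in the following regimes, all with $R\to\infty$.

* **Regime I: $b$ is fixed.** Triples of atoms within a few wavelengths of each other form a Poisson process, and compete with a collective spectral edge. A number $m_*(b)$ decides the outcome. If $m_*<3$, as for all $b<2$, the largest eigenvalue stays random, and with positive probability the top eigenvector has finite weight on one triple. If $m_*\ge3$, as for all large $b$, the eigenvalue has a deterministic limit and the inverse participation ratio vanishes.
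* **Regime II: $b\to\infty$ and $N\le R^{5-\varepsilon}$ for some $\varepsilon>0$.** The largest eigenvalue exceeds the Fredholm value by $(\theta+o(1))b^{1/3}$. The overlap with the Fredholm eigenvector tends to zero.
* **Regime III: $R^5/N\to\zeta\in[0,\infty)$.** The overlap converges in law. Its limit is one if $\zeta=0$, and almost surely less than one if $\zeta>0$.

The main difficulty is to exclude eigenvalues above the edge, since a single atom can change the spectrum by an amount of order one. We add the atoms one at a time, while moving an operator-valued spectral parameter so that the resolvent is nearly a martingale. This combines the barrier idea of Batson, Spielman and Srivastava [11], the method of characteristics [12], and trace moments of resolvents as in [13]. Our formula for the edge is of Lehner's type [14]. The a priori bound behind the exponent $1/3$ adapts an idea of Cabré and Capella [15] for stable solutions of elliptic equations. Outliers caused by rare local configurations are familiar from sparse graphs [16], and a white-noise limit analogous to that of regime III occurs for band random graphs [17].

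Section II introduces the model and determines the largest eigenvalue in regimes I and II (Theorem 1). Section III treats the corresponding eigenvector (Theorem 2), and Section IV treats regime III (Theorem 3). Section V lists what remains open. Appendix A analyses the self-consistent equation, Appendix B relates it to operators on the sphere, and Appendix C proves the resolvent estimate.

## II. Largest eigenvalue

Let $\rho$ be the standard Gaussian density on $\mathbb R^3$, and let $x_1,\dots,x_N$ be independent with density $R^{-3}\rho(x/R)$. Put

$$S_{ij}=\operatorname{sinc}|x_i-x_j|,\qquad b=N/R^2,\qquad\beta=b^{1/3}.\tag{1}$$

Let $\lambda_{\max}$ be the largest eigenvalue of $S$, and $\psi$ a real unit eigenvector for it. The mean measure $\mu(dx)=NR^{-3}\rho(x/R)\,dx$ has density at most $n=(2\pi)^{-3/2}b/R$. We write "w.h.p." for "with probability tending to one", and use $o_P$ and $O_P$ for estimates in probability.

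Let $\sigma$ be the uniform probability measure on the unit sphere, and let $v_x(\omega)=e^{ix\cdot\omega}\in L^2(\sigma)$. Then $S_{ij}=\langle v_{x_i},v_{x_j}\rangle$, so $S$ has the same non-zero spectrum as $H=\sum_iv_{x_i}v_{x_i}^*$. For a suitable unit top eigenvector $\phi$ of $H$,

$$\psi_i=\frac{\langle v_{x_i},\phi\rangle}{\sqrt{\lambda_{\max}}},\qquad(\lambda-S)^{-1}_{ij}=\frac{\delta_{ij}+\langle v_{x_i},(\lambda-H)^{-1}v_{x_j}\rangle}{\lambda}.\tag{2}$$

The Fredholm problem of [2] is equivalent to diagonalising $\mathbb EH$. Its top eigenvalue is $\frac b2(1-e^{-2R^2})$, with eigenvector $v_0=1$ (see [5] or Appendix B). The predicted top eigenvector is therefore the unit vector $\psi^F$ proportional to $(\operatorname{sinc}|x_i|)_i$. We study the overlap $O_N=(\psi\cdot\psi^F)^2$.

We shall use the Stein–Tomas inequality [18],

$$\int_{\mathbb R^3}|\langle v_x,f\rangle|^4\,dx\le C\|f\|^4.\tag{3}$$

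It shows that $\langle v_0,Hv_0\rangle$ has variance $O(n)$. Hence

$$O_N=\frac{\lambda_{\max}|\langle v_0,\phi\rangle|^2}{\langle v_0,Hv_0\rangle}=(1+o_P(1))\,\frac{2\lambda_{\max}}b\,|\langle v_0,\phi\rangle|^2.\tag{4}$$

### A. The self-consistent equation

For functions of a radial variable, define

$$Xf(p)=\int_{\mathbb R}f\big(\sqrt{p^2+t^2}\big)\,dt,\qquad X^*f(r)=\int_0^1f\big(r\sqrt{1-t^2}\big)\,dt.$$

The first integrates along a line at distance $p$ from the origin. The second averages over the lines through a point at distance $r$. Call a measurable function $w$ *admissible* if $\inf w>0$ and $\sup X^*(1/w)<1$, and set

$$\Gamma(w)=w+\pi b\,X\!\left[\frac{\rho}{1-X^*(1/w)}\right],\qquad E_1=\inf_{w\text{ admissible}}\ \sup_{p\ge0}\Gamma(w)(p).\tag{5}$$

We call $E_1$ the collective edge. The equation $\Gamma(u)=\lambda$ is a position-dependent Marchenko–Pastur equation:

$$u=\lambda-\pi b\,X\!\left[\frac{\rho}{1-h}\right],\qquad h=X^*g,\qquad g=1/u.\tag{6}$$

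Its behaviour at large $b$ involves the constant

$$\theta=\inf_{W:\ \inf W>0}\ \sup_{p\ge0}\left[W(p)-\frac{p^2}4+\frac1{\sqrt{8\pi}}\,XX^*(1/W)(p)\right].\tag{7}$$

A *Gaussian mixture* is a function $\int_{[0,\infty)}e^{-\tau p^2/2}\,m(d\tau)$, where $m$ is a finite positive measure. A dot denotes $\partial_\lambda$. The next lemma is proved in Appendix A.

**Lemma 1.** *For $\lambda>E_1$, Eq. (6) has a largest admissible solution $u=u_\lambda$, with the following properties.*

*(a) The functions $\lambda-u$, $g$ and $h$ are power series in $1/\lambda$ whose coefficients are Gaussian mixtures. In particular, $u$ is increasing and concave in $\lambda$ and in $p^2$, and $\dot u$ is decreasing in $p$. Moreover $1\le\dot u\le u/(\lambda-E_1)$ and $-\dot g>g/\lambda$.*

*(b) $\partial_pu\le u\sqrt{6\lambda/u(0)}$.*

*(c) If $u(0)\ge2$, then $\dot u(0)^2\ge u(0)/[12(\lambda-E_1)]$.*

*(d) We have $0<\theta<\infty$. As $b\to\infty$, $E_1=b/2+(\theta+o(1))\beta$, and $u_\lambda(0)\asymp\beta$ uniformly for $E_1<\lambda\le E_1+3\beta$.*

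Note that $\max h_\lambda=h_\lambda(0)=1/u_\lambda(0)$. Define

$$m_*(b)=\lim_{\lambda\downarrow E_1}u_\lambda(0),\qquad E_m=\inf\{\lambda>E_1:u_\lambda(0)>m\}\quad(m=2,3).\tag{8}$$

We have $\pi bX\rho=\frac b2e^{-p^2/2}$, so $1\le m_*\le E_1-b/2$. The constant trial function $w=1+\sqrt{b/2}$ gives $E_1\le(1+\sqrt{b/2})^2$. Together with Lemma 1(d), this yields

$$m_*(b)\le1+\sqrt{2b}\ \text{ for all }b,\qquad m_*(b)\asymp b^{1/3}\ \text{ as }b\to\infty.\tag{9}$$

### B. Clusters and the resolvent

Describe a group of nearby atoms at $Ry+r_1,Ry+r_2,\dots$, listed in order of their indices and with $r_1=0$, by $\mathcal C=(y,r_2,\dots)$. The rest of the cloud replaces their Gram matrix by

$$\mathsf K_\lambda(\mathcal C)_{ij}=k_\lambda(y;r_j-r_i),\qquad k_\lambda(y;r)=\int\frac{e^{i\omega\cdot r}}{u_\lambda(|y\times\omega|)}\,\sigma(d\omega).\tag{10}$$

This matrix is real and positive semidefinite, and its entries are at most $h_\lambda(0)$ in modulus. By Lemma 1(a), its norm decreases strictly with $\lambda$.

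Lemma 1(b) gives $|\partial_pg|\le\sqrt{6\lambda}\,u(0)^{-3/2}$. Averaging over circles around $r$ and integrating by parts once, we obtain

$$|k_\lambda(y;r)|\le C(1+|y|)/|r|.\tag{11}$$

The constant stays bounded as $\lambda\downarrow E_1$, and also throughout the range of Lemma 1(d).

Let $\Omega=\{|x|\le R\log R\}$. In regimes I and II it contains all atoms w.h.p. In regime I, a *cluster* is a connected component of the graph that joins atoms at distance at most $R^{1/20}$. The following estimate is proved in Appendix C.

**Proposition 1.** *Consider regime I or II. Fix $\kappa>0$, with $\kappa\le2$ in regime II, and let $\lambda=E_1+\kappa\beta$. Fix a sufficiently small $\nu>0$. W.h.p. there is a set $I$ of atoms such that $H_I=\sum_{i\in I}v_{x_i}v_{x_i}^*$ has norm less than $\lambda$, and $K(x,x')=\langle v_x,(\lambda-H_I)^{-1}v_{x'}\rangle$ satisfies the following, with uniform errors.*

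*(a) In regime II, $I$ contains all atoms, and $K(x,x)=(1+o(1))h_\lambda(|x|/R)$ on $\Omega$.*

*(b) In regime I, $K(0,0)=h_\lambda(0)+o(1)$, and $K(x_i,x_j)=o(1)$ for atoms in different clusters. Every cluster $\mathcal C$ has at most three atoms. With $J=\mathcal C\cap I$ and $\mathsf K=\mathsf K_\lambda(\mathcal C)$, we have $1-\mathsf K_{JJ}\succeq c>0$ and*

$$K|_{\mathcal C}=\mathsf K+\mathsf K_{\mathcal CJ}(1-\mathsf K_{JJ})^{-1}\mathsf K_{J\mathcal C}+o(1).\tag{12}$$

*If $J\ne\mathcal C$, then $\|\mathsf K\|\ge1-2\nu$.*

### C. The limit law

For a triple $\mathcal C=(y,r_2,r_3)$, let $\Lambda(\mathcal C)$ be the solution $\lambda>E_2$ of $\|\mathsf K_\lambda(\mathcal C)\|=1$. If there is none, put $\Lambda(\mathcal C)=E_2$. Let $\Pi$ be the Poisson process on $\mathbb R^9$ with intensity $\frac{b^3}6\rho(y)^3\,dy\,dr_2\,dr_3$, and set

$$\Lambda_*=\sup_{\mathcal C\in\Pi}\Lambda(\mathcal C),\qquad\mathcal N(\lambda)=\frac{b^3}6\int\rho(y)^3\,\mathbf 1\{\|\mathsf K_\lambda(\mathcal C)\|>1\}\,dy\,dr_2\,dr_3.\tag{13}$$

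**Theorem 1.** *(a) In regime I, the eigenvalues of $S$ above any level $\lambda>E_2$ converge in law to the points $\Lambda(\mathcal C)>\lambda$, $\mathcal C\in\Pi$. Moreover $\lambda_{\max}$ converges in law to $\Lambda_*\in[E_2,E_3]$, and*

$$\mathbb P(\Lambda_*\le\lambda)=e^{-\mathcal N(\lambda)}\qquad(\lambda>E_2).\tag{14}$$

*If $m_*<3$, in particular if $b<2$, this law is non-degenerate. If $m_*\ge3$, in particular if $b$ is large enough, then $\Lambda_*=E_1$.*

*(b) In regime II,*

$$\lambda_{\max}=\frac b2+(\theta+o_P(1))\,b^{1/3}.\tag{15}$$

*Proof. Step 1: the relevant triples.* Consider regime I with $\lambda>E_2$, and choose $\nu$ with $2h_\lambda(0)\le1-3\nu$. Only a triple can then satisfy $\|\mathsf K_\lambda\|\ge1-2\nu$. In a triple of diameter $d$, some atom is at distance at least $d/2$ from both others. So by (11) the inequality forces $d\le C(1+|y|)$.

Such configurations have finite intensity. The expected number of them in the sample with $d>d_0$ tends to zero as $d_0\to\infty$, uniformly in $R$. The triples with $d\le d_0$ have a mean density that converges to that of $\Pi$. Disjoint triples are independent, and the two error terms of the Chen–Stein Poisson approximation [19], which come from overlapping triples, are $O(N^4R^{-9}+N^5R^{-12})=o(1)$. Hence the relevant triples converge to those of $\Pi$.

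For fixed $y$, the function $\det(1-\mathsf K_\lambda)$ is analytic in $(r_2,r_3)$, and it is non-zero when the three points are far apart. It therefore vanishes only on a null set. Consequently $\mathcal N$ is finite and continuous on $(E_2,\infty)$. The maximum of $\|\mathsf K_\lambda\|$ is $3h_\lambda(0)$, attained at $\mathcal C=0$. So $\mathcal N(\lambda)>0$ exactly when $\lambda<E_3$. Note also that $E_2<E_3$ exactly when $m_*<3$.

*Step 2: counting eigenvalues.* By the Schur complement formula, the number of eigenvalues of $H$ in $[\lambda,\infty)$ equals the number of non-positive eigenvalues of $1-K|_{I^c}$. By Step 1, this matrix has size $O_P(1)$. By Proposition 1(b), it is within $o(1)$ of a block diagonal matrix, whose blocks are the Schur complements of the positive matrices $1-\mathsf K_{JJ}$ in $1-\mathsf K_\lambda(\mathcal C)$.

The inverses of these blocks are submatrices of $(1-\mathsf K_\lambda(\mathcal C))^{-1}$, so they are $O_P(1)$ by Step 1. Thus w.h.p. the error does not affect the count. Each block has as many negative eigenvalues as $1-\mathsf K_\lambda(\mathcal C)$. By interlacing with a $2\times2$ minor, there is at most one. We conclude that w.h.p.

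$$\#\{\text{eigenvalues of }S\text{ in }[\lambda,\infty)\}=\#\{\text{three-atom clusters with }\Lambda(\mathcal C)>\lambda\}.\tag{16}$$

Applying this at finitely many levels proves the first assertion.

The limiting probability that some triple has $\|\mathsf K_\lambda\|\in[1-2\nu,1]$ vanishes as $\nu\to0$. Outside that event, $I$ contains all atoms whenever the count (16) is zero. So on the event $\lambda_{\max}<\lambda$, Eqs. (2) and (12) give, uniformly over clusters,

$$(\lambda-S)^{-1}|_{\mathcal C}=\frac{(1-\mathsf K_\lambda(\mathcal C))^{-1}}{\lambda}+o_P(1),\qquad\langle v_0,(\lambda-H)^{-1}v_0\rangle=\frac{1+o_P(1)}{u_\lambda(0)}.\tag{17}$$

In regime II, Proposition 1(a) gives directly that $\lambda_{\max}<E_1+\kappa\beta$ w.h.p., together with the second formula in (17).

*Step 3: lower bound when $m_*<2$.* Let $E_1<\lambda<E_2$, so that $2h_\lambda(0)>1$. A pair with $|y|$ and $|r_2|$ small has $\|\mathsf K_\lambda\|\ge1+c$. The number of such pairs has mean of order $R$ and variance $O(R)$, so w.h.p. there is one. The Schur complement belonging to its cluster has an eigenvalue at most $-c+o(1)$. Hence $1-K|_{I^c}$ has a negative eigenvalue, and $\lambda_{\max}>\lambda$.

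*Step 4: lower bound when $m_*\ge2$.* Here $E_2=E_1$, and the argument covers both regimes. Let $\lambda=E_1+\kappa\beta$ and $\lambda'=E_1+2\kappa\beta$, with $\kappa\le1$. If $\lambda_{\max}<\lambda$, the spectral theorem gives

$$\frac{\langle v_0,(\lambda-H)^{-1}v_0\rangle}{\langle v_0,(\lambda'-H)^{-1}v_0\rangle}\le1+\frac{\kappa\beta}{\lambda-\lambda_{\max}}.$$

By (17), the left side is $u_{\lambda'}(0)/u_\lambda(0)+o_P(1)$. Concavity and Lemma 1(c) give

$$\frac{u_{\lambda'}(0)}{u_\lambda(0)}\ge1+\frac{\kappa\beta\,\dot u_{\lambda'}(0)}{u_{\lambda'}(0)}\ge1+\sqrt{\frac{\kappa\beta}{24\,u_{\lambda'}(0)}}\ge1+c\sqrt\kappa,$$

with $c$ independent of $\kappa$. Thus $\lambda_{\max}\ge E_1-C\sqrt\kappa\,\beta$ w.h.p. Letting $\kappa\to0$ completes (a). With Lemma 1(d), it also proves (b). ∎

## III. Components of the top eigenvector

For a triple with $\Lambda=\Lambda(\mathcal C)>E_2$, let $\mathbf e(\mathcal C)\in\mathbb R^3$ be the unit vector, unique up to sign, with $\mathsf K_\Lambda\mathbf e=\mathbf e$. Define

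$$Z(\mathcal C)=\frac{1}{-\Lambda\;\mathbf e\cdot\dot{\mathsf K}_\Lambda\mathbf e}.\tag{18}$$

Since $-\dot g>g/\lambda$, we have $0<Z<1$. This will be the weight of the eigenvector on the triple.

**Theorem 2.** *(a) In regimes I and II, $O_N\to0$ in probability. In regime II, also $\max_i\psi_i^2=o_P(1/b)$.*

*In regime I the following hold as well.*

*(b) Fix $\lambda_0>E_2$. On the event $\lambda_{\max}>\lambda_0$, let $\mathcal C$ be the three-atom cluster with the largest $\Lambda$. Then*

$$\psi|_{\mathcal C}=\pm\sqrt{Z(\mathcal C)}\,\mathbf e(\mathcal C)+o_P(1),\qquad\max_{i\notin\mathcal C}|\psi_i|=o_P(1).\tag{19}$$

*(c) Suppose $m_*>2$. Then $\sum_i\psi_i^4$ converges in law. The limit is $Z^2\sum_j\mathbf e_j^4$, evaluated at the maximising point of $\Pi$, if $\Lambda_*>E_1$, and is zero otherwise. In particular, $\max_i|\psi_i|\to0$ in probability if $m_*\ge3$.*

*(d) Suppose $m_*<2$. Then there are $c>0$ and a set of $O_P(\sqrt N)$ atoms on which $\sum\psi_i^2\ge c$ w.h.p.*

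*Proof.* For every $\lambda>\lambda_{\max}$,

$$|\langle v_x,\phi\rangle|^2\le(\lambda-\lambda_{\max})\langle v_x,(\lambda-H)^{-1}v_x\rangle,\qquad\psi_i^2\le(\lambda-\lambda_{\max})(\lambda-S)^{-1}_{ii}.\tag{20}$$

(a) In regime II, take $\lambda=E_1+\kappa\beta$. Theorem 1, Proposition 1(a) and Lemma 1(d) give $\sup_\Omega|\langle v_x,\phi\rangle|^2\le C\kappa+o_P(1)$, with $C$ independent of $\kappa$. Both claims follow from (2) and (4).

In regime I, fix a finite grid of mesh $\epsilon$ in $(E_2,E_3+1]$. W.h.p. it has a point $\lambda$ with $\epsilon\le\lambda-\lambda_{\max}\le3\epsilon$, and (17) holds at that point. Thus $|\langle v_0,\phi\rangle|^2\le3\epsilon+o_P(1)$. Now let $\epsilon\to0$.

(b) By (16), $\lambda_{\max}=\Lambda(\mathcal C)+o_P(1)$. Since $\mathcal N$ is continuous, the limiting eigenvalues above $E_2$ are distinct. Hence the inverse of the gap below $\lambda_{\max}$ is $O_P(1)$. For the same reason, and by Step 1 above, the quantities $(1-\|\mathsf K_{\Lambda(\mathcal C)}(\mathcal C')\|)^{-1}$ are positive and $O_P(1)$, uniformly over the other clusters $\mathcal C'$.

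At the grid point chosen in (a), we have $(\lambda-\lambda_{\max})(\lambda-S)^{-1}=\psi\psi^{\mathsf T}+O_P(\epsilon)$. Insert (17), and let first $R\to\infty$ and then $\epsilon\to0$. The blocks of the other clusters tend to zero. The block of $\mathcal C$ tends to the residue of $\lambda^{-1}(1-\mathsf K_\lambda)^{-1}$ at $\Lambda$, which is $Z\mathbf e\mathbf e^{\mathsf T}$.

(c) Define $\mathsf K_{E_1}$ as the monotone limit of $\mathsf K_\lambda$. Since $2/m_*<1$ and (11) is uniform, Step 1 applies at $\lambda=E_1$. There are therefore two cases, up to an event of vanishing probability.

In the first, some triple has $\|\mathsf K_{E_1}\|>1$, and we apply (b) with $\lambda_0\downarrow E_1$. The atoms outside $\mathcal C$ contribute at most $\max_{i\notin\mathcal C}\psi_i^2$ to $\sum\psi_i^4$. In the second, $(1-\|\mathsf K_{E_1}\|)^{-1}$ is positive and $O_P(1)$ uniformly over all clusters, and $\lambda_{\max}=E_1+o_P(1)$. Then (17) and (20) give $\max_i\psi_i^2\le(\lambda-E_1)\,O_P(1)+o_P(1)$, and we let $\lambda\downarrow E_1$.

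(d) Apply Proposition 1 with $E_1<\lambda<E_2$ and $h_\lambda(0)\le1-3\nu$. By (11), a cluster that meets $I^c$ contains two atoms within distance $C(1+|y|)$. The expected number of such pairs is $O(R)$, so $|I^c|=O_P(\sqrt N)$. On the other hand,

$$\sqrt{\lambda_{\max}}=\Big\|\sum_i\psi_iv_{x_i}\Big\|\le\sqrt\lambda+\sqrt{\lambda_{\max}}\,\|\psi|_{I^c}\|.$$

Hence $\|\psi|_{I^c}\|\ge1-\sqrt{\lambda/E_2}-o_P(1)$. ∎

## IV. Results at and above the threshold $N\asymp R^5$

The top spectral gap of $\mathbb EH$ is of order $N/R^4$, while $\|(H-\mathbb EH)v_0\|$ is of order $\sqrt b$. Perturbation theory in operator norm would therefore require $N\gg R^6$. The true threshold is lower, because at this scale only the low spherical harmonics matter.

Let $\Delta$ be the Laplacian on the sphere, let $Q=(1-\Delta)^{-1/2}$, and let $\xi$ be real white noise on $\mathbb R^3$. Appendix B shows that

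$$\|Qv_x\|^2\le C\,\frac{\log(2+|x|)}{1+|x|^2}.\tag{21}$$

So $Y=\int(Qv_x)(Qv_x)^*\,\xi(dx)$ is almost surely Hilbert–Schmidt. The form sum

$$\mathcal A=\Delta+\varkappa\int v_xv_x^*\,\xi(dx):=\Delta+\varkappa\,Q^{-1}YQ^{-1},\qquad\varkappa=4(2\pi)^{-3/4}\sqrt\zeta,\tag{22}$$

is then self-adjoint and bounded above, with compact resolvent.

**Theorem 3.** *The top eigenvalue $\alpha$ of $\mathcal A$ is almost surely simple. Let $\varphi$ be its unit eigenvector. In regime III,*

$$\left(\frac{4R^4}N\Big(\lambda_{\max}-\frac b2\Big),\ O_N\right)\longrightarrow\big(\alpha,\ |\langle v_0,\varphi\rangle|^2\big)\quad\text{in law}.\tag{23}$$

*The limiting overlap equals one if $\zeta=0$, and is almost surely less than one if $\zeta>0$.*

*Proof.* If $\zeta=0$, then $\alpha=0$ is simple and $\varphi=v_0$. Suppose $\zeta>0$. The matrix element of $\mathcal A$ between $v_0$ and a harmonic of degree one is a Gaussian variable of positive variance. So almost surely $v_0$ is not an eigenvector.

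To prove simplicity, shift $\xi$ by $tf$, with $f\in C_c(\mathbb R^3)$ real. The top eigenvalue is convex in $t$, hence differentiable at almost every $t$. The shift preserves null sets of the law of $\xi$. So, almost surely, the top eigenvalue is differentiable at $t=0$ for all $f$ in a countable dense family. By first-order perturbation theory, the function $x\mapsto|\langle v_x,\varphi\rangle|^2$ is then the same for all unit vectors $\varphi$ in the top eigenspace. If that space had dimension at least two, for each $x$ it would contain a unit vector orthogonal to $v_x$. The function would vanish identically, which is impossible.

We turn to convergence. Put $\mu_0=\|\mathbb EH\|$, $\delta_R=N/(4R^4)$, $D_R=(\mu_0-\mathbb EH)/\delta_R$ and $Q_R=(1+D_R)^{-1/2}$. By Appendix B, the eigenvalue of $D_R$ on harmonics of degree $\ell$ tends to $\ell(\ell+1)$ and is at least $c\min(\ell^2,R^2)$. Hence $Q_R\to Q$ in norm, and $Q_R^2\preceq C(Q^2+R^{-2})$.

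Let $Y_R=n^{-1/2}Q_R(H-\mathbb EH)Q_R$. Its matrix elements between fixed harmonics are sums of independent centred terms of size $O(n^{-1/2})=o(1)$. Their covariances converge to those of $Y$, by (3) and dominated convergence; the centring contributes only $O(b^2/(Nn))=O(1/R)$. So these matrix elements converge jointly in law to those of $Y$.

Let $P_k$ project onto degrees at most $k\le R$, and put $F(x)=\|Qv_x\|^2$. Independence gives

$$\mathbb E\|Y_R-P_kY_RP_k\|_{\rm HS}^2\le\frac2n\int\|Q_Rv_x\|^2\|(1-P_k)Q_Rv_x\|^2\,\mu(dx)\le C\int F\min(F,k^{-2})\,dx+\frac CR.$$

By (21), the last integral tends to zero as $k\to\infty$. Thus $Y_R\to Y$ in law in Hilbert–Schmidt norm. By Skorokhod's representation we may assume that this convergence is almost sure.

Set $\mathcal A_R=(H-\mu_0)/\delta_R$ and $\varkappa_R=\sqrt n/\delta_R$, so that $\varkappa_R\to\varkappa$. Then

$$(z-\mathcal A_R)^{-1}=Q_R\big[1+(z-1)Q_R^2-\varkappa_RY_R\big]^{-1}Q_R.$$

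Since $Y$ is compact and $Q$ is injective, the limit of the bracket is positive and invertible for large real $z$. So $\mathcal A_R\to\mathcal A$ in the norm resolvent sense, and the top eigenvalue and its spectral projection converge. Finally, $(b/2-\mu_0)/\delta_R\to0$ and $2\lambda_{\max}/b\to1$. The result follows from (4). ∎

## V. Conclusion

For a large Gaussian cloud, the two parts of the Fredholm prediction become valid at very different densities. The eigenvalue is wrong at leading order in regime I, since $E_1\ge b/2+1$, and correct in regimes II and III. The eigenvector is asymptotically orthogonal to the true one throughout regimes I and II. It is still inexact when $N/R^5$ has a finite positive limit, and becomes exact for $N\gg R^5$. At small optical depth, the fastest decay rate is set by the local arrangement of two or three atoms.

Several questions remain open. The theorems do not cover $b\to0$, or the narrow window in which $N=R^{5-o(1)}$ and $N\ll R^5$. We have not shown that $m_*(b)$ is monotone. So although the criterion $m_*<3$ is exact for each $b$, we do not know that it defines a single critical optical depth. When $m_*<2$ and no triple produces an outlier, we expect localisation on a single pair, which is stronger than Theorem 2(d). The fluctuations at the collective edge, other cloud profiles and the polarisation of light are also natural next steps.

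## Appendix A: The self-consistent equation

We prove Lemma 1.

**(a)** Start from $u_0=\lambda-\pi bX\rho$, and iterate

$$h_j=X^*(1/u_j),\qquad u_{j+1}=\lambda-\pi bX[\rho/(1-h_j)].$$

The iterates decrease, and stay above every admissible $w$ with $\Gamma(w)\le\lambda$. Their limit is therefore the largest admissible solution.

Gaussian mixtures are preserved by sums, by products, by $X^*$ and by $f\mapsto X[\rho f]$. Expand $1/u_j$ and $1/(1-h_j)$ as geometric series. This shows that $\lambda-u_j$ is a power series in $1/\lambda$ whose coefficients are Gaussian mixtures. Each coefficient increases with $j$ and is eventually constant. Monotone convergence gives the series for $\lambda-u$, and hence those for $g$ and $h$. They converge uniformly, because every term is largest at the origin.

The remaining statements follow term by term, except for $\dot u\le u/(\lambda-E_1)$. That bound holds because $u$ is positive and concave in $\lambda$ on $(E_1,\infty)$.

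**(b)** Define

$$\mathcal Lf=\pi b\,X\big[\rho\,(1-h)^{-2}X^*(f/u^2)\big].$$

Differentiating (6) gives $\dot u=1+\mathcal L\dot u$. We have the duality $\int_{\mathbb R^3}f_1\,X^*f_2=\int_{\mathbb R^2}f_2\,Xf_1$, so $\mathcal L$ is symmetric on $L^2(u^{-2}p\,dp)$. It has a positive kernel and satisfies $\mathcal L\dot u\le\dot u$. By Schur's test, its norm on that space is at most one.

Let $D=p^{-1}\partial_p$. It commutes with $X$, and $D\rho=-\rho$. Put $a_j=Du_j$. The function $a_j/u_j^2$ is decreasing, so Chebyshev's integral inequality gives

$$-Dh_j(r)=\int_0^1(1-t^2)\,\frac{a_j}{u_j^2}\big(r\sqrt{1-t^2}\big)\,dt\le\frac23X^*\Big(\frac{a_j}{u_j^2}\Big)(r).$$

Apply $D$ to the iteration, and use $u_j\ge u$ and $h_j\le h$. This yields $a_{j+1}\le\lambda+\frac23\mathcal La_j$, and by induction $a_j\le3\lambda\dot u$. By concavity in $p^2$, the $a_j$ converge to $a=Du$ for $p>0$. So $a$ is bounded, and

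$$a\le\lambda+\tfrac23\mathcal La.$$

We have $\int au^{-2}p\,dp\le1/u(0)$, so $a\in L^2(u^{-2}p\,dp)$. Pairing the inequality with $a$ gives

$$\int_0^\infty(a/u)^2\,p\,dp\le3\lambda/u(0).$$

Since $a/u$ is decreasing, the left side is at least $\frac12p^2(a/u)^2(p)$ for every $p$. This is (b).

**(c)** Put $\gamma=1/(6\dot u(0))\le1/6$ and $\epsilon=\gamma u(0)/\dot u(0)$. The function $w=u-\epsilon\dot u$ satisfies $w\ge(1-\gamma)u$. Let $\bar h=X^*(1/w)$. Since $h\le1/2$,

$$\bar h-h\le\frac{\epsilon X^*(\dot u/u^2)}{1-\gamma},\qquad1-\bar h\ge(1-h)\frac{1-2\gamma}{1-\gamma}.$$

So $w$ is admissible, and

$$\Gamma(w)\le\lambda-\epsilon\dot u+\frac{\epsilon\,\mathcal L\dot u}{1-2\gamma}\le\lambda-\epsilon+3\gamma\epsilon\dot u(0)=\lambda-\frac\epsilon2.$$

Hence $\lambda-E_1\ge\epsilon/2$, which is (c).

**(d)** Write $w(p)=\beta W(\beta p)$ and $q_\beta(p)=\frac{\beta^2}2(1-e^{-p^2/2\beta^2})$. Then

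$$\frac{\Gamma(w)(p/\beta)-b/2}{\beta}=W(p)-q_\beta(p)+\frac1{\sqrt{8\pi}}X\left[\frac{e^{-r^2/2\beta^2}X^*(1/W)}{1-X^*(1/W)/\beta}\right](p).\tag{A1}$$

Here $q_\beta\to p^2/4$ locally uniformly, and $q_\beta\ge c\min(p^2,\beta^2)$. A direct integration gives $XX^*[(M^2+p^2)^{-1}]\le\pi^2/(2M)$ for $M>0$. The choice $W=1+p^2/4$ therefore shows that $\theta<\infty$.

Let $E>\theta$. The iteration of (a), applied to (7), gives a function $W=E+p^2/4-\Sigma$ with $W(0)>0$, where $\Sigma=(8\pi)^{-1/2}XX^*(1/W)$ is decreasing. Insert $W_\beta=E+\epsilon+q_\beta-\Sigma$ into (A1). For fixed $M$ and large $\beta$, we have $W_\beta\ge W$ on $[0,M]$. Hence

$$1/W_\beta\le1/W+C/(M^2+p^2)+C/\beta^2,$$

and (A1) is at most $E+\epsilon+C/M+o(1)$, uniformly in $p$. This proves $\limsup(E_1-b/2)/\beta\le\theta$.

Now let $E_1<\lambda\le E_1+3\beta$. Then $u(0)\le\lambda-b/2\le C\beta$. By (b), $h(r)\ge1/u(r)\ge1/(e\,u(0))$ for $r\le p_0=\sqrt{u(0)/(6\lambda)}$, and $p_0\le1$. Therefore

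$$C\beta\ge\lambda-\frac b2-u(0)=\pi bX\Big[\frac{\rho h}{1-h}\Big](0)\ge\frac{cb\,p_0}{u(0)}\ge c\sqrt{\frac b{u(0)}}.\tag{A2}$$

It follows that $u(0)\ge c\beta$. Hence $E_1-b/2\ge c\beta$, and $\theta>0$.

Finally, take $\lambda=E_1+\epsilon\beta$. By (b), the functions $\beta^{-1}u_\lambda(p/\beta)$ have locally uniform subsequential limits $W\ge c$. Fatou's lemma in (A1) gives $\theta\le\liminf(E_1-b/2)/\beta+\epsilon$. ∎

## Appendix B: Rotation-invariant operators on the sphere

Let $B_s$ be the operator on $L^2(\sigma)$ with kernel $2s\,e^{-s|\omega-\omega'|^2/2}$, and let $B_\infty=1$. A Gaussian integral gives $\mathbb EH=\frac b2B_{R^2}$. On harmonics of degree $\ell$, the operator $B_s$ has the eigenvalue

$$\gamma_\ell(s)=\sqrt{2\pi s}\,e^{-s}I_{\ell+1/2}(s),\qquad\gamma_0(s)=1-e^{-2s}.$$

For fixed $\ell$, $\gamma_\ell(s)=1-\ell(\ell+1)/(2s)+O(s^{-2})$ [5]. Amos's inequalities [20] state that, for $a\ge0$ and $s>0$,

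$$e^{-\operatorname{arsinh}((a+1)/s)}\le I_{a+1}(s)/I_a(s)\le e^{-\operatorname{arsinh}(a/s)}.$$

Multiplying them shows that $\gamma_\ell$ decreases with $\ell$, and that

$$e^{-\ell(\ell+2)/2s}\le\gamma_\ell/\gamma_0\le e^{-c\min(\ell^2/s,\ \ell)}.\tag{B1}$$

These facts give the properties of $D_R$ used in Section IV. We also have

$$|\gamma_\ell(s)-e^{-z/2}|\le\frac C\ell\,\frac z{(1+z)^2},\qquad z=\ell^2/s,\quad\ell\ge1.\tag{B2}$$

Indeed, if $\ell\le s$, Amos's inequalities give $|\log(\gamma_\ell/\gamma_0)+z/2|\le C(z+z^2)/\ell$. Together with (B1) and $1-\gamma_0\le Cz/\ell$, this implies (B2). If $\ell>s$, then $z\ge\ell$, and both $e^{-z/2}$ and $\gamma_\ell\le2se^{-c\ell}$ are at most $C/(\ell z)$.

Next, $|\omega-\omega'|$ has density $t/2$ on $[0,2]$, and the direction of $\omega-\omega'$ is uniform. With $r=|x|$, it follows that

$$\langle v_x,B_sv_x\rangle=\frac sr\int_0^2e^{-st^2/2}\sin(rt)\,dt=\int_0^1e^{-r^2(1-t^2)/2s}\,dt+O\Big(\frac{e^{-s}}{1+r^2}\Big).\tag{B3}$$

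The second equality is exact if the first integral is extended to infinity, since both sides are then the same Dawson integral. The tail is at most $e^{-2s}\min(1,2s/r^2)$. The first equality also gives $\langle v_x,B_sv_x\rangle\le\min(1,2s/r^2)$. By (B1), $Q^2\preceq C\sum_{j\ge0}4^{-j}B_{4^j}$, and (21) follows.

From now on we work in the setting of Proposition 1. Constants may depend on $\kappa$, $\nu$ and $\varepsilon$, and in regime I on $b$. We abbreviate $h_\lambda(|x|/R)$ to $h(x)$, and put

$$A[f]=\int f(x)\,v_xv_x^*\,\mu(dx).$$

By Lemma 1, we have $\lambda\asymp b$, $u(0)\asymp\beta$, $\partial_pu\le C\beta u$ and $1/\lambda\le h\le1-c$.

**Lemma 2.** *Let $U=\lambda-A[(1-h)^{-1}]$. Then $U\succeq c\beta$ and $\|A[h]\|\le C\beta$. For $x,x'\in\Omega$,*

$$\langle v_x,U^{-1}v_x\rangle=(1+O(\beta/R))\,h(x),\qquad\langle v_x,U^{-1}v_{x'}\rangle=k_\lambda(x/R;x'-x)+O(R^{-1/3}).$$

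*These bounds remain uniform if $\lambda$ is increased by at most $\beta$.*

*Proof.* For a Gaussian mixture $f$ with measure $m$, put $\operatorname{Op}f=\int B_{R^2/\tau}\,m(d\tau)$. Denote its eigenvalues by $f_\ell$, and note that $\|\operatorname{Op}f\|\le f(0)$. Checking on single Gaussians gives the exact identity

$$A[f(|\cdot|/R)]=\operatorname{Op}(\pi bX[\rho f]).$$

Hence $U=\lambda-\operatorname{Op}(\lambda-u)$. Also $\|A[h]\|\le\|A[h/(1-h)]\|\le C\beta$, by (A2).

Let $(f,w)$ be either $(\lambda-u,u)$ or $(g,g)$. For $\ell\ge1$ put $p=\ell/R$. Insert $z/(1+z)^2=\int_0^\infty zt\,e^{-zt}e^{-t}\,dt$ into (B2), and integrate against $m$. This gives

$$|f_\ell-f(p)|\le\frac C\ell\int_0^\infty q\,|f'(q)|\,e^{-t}\,dt,\qquad q=p\sqrt{2t}.$$

We have $|f'(q)|\le C\beta w(q)$. Concavity of $u$ in $p^2$ gives $w(q)\le w(p)\max(2t,1/(2t))$. Therefore $|f_\ell-f(p)|\le C(\beta/R)\,w(p)$. The same bound holds for $\ell=0$, because $e^{-2s}\le C(1-e^{-1/2s})$ implies $|f_0-f(0)|\le C(f(0)-f(1/R))$. We conclude that $U\succeq c\beta$, and that

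$$U^{-1}=(1+O(\beta/R))\operatorname{Op}g$$

in the sense of quadratic forms.

By (B3), $\langle v_x,(\operatorname{Op}g)v_x\rangle$ differs from $h(x)$ by at most $C(g(0)-g(1/R))/(1+r^2)$. Since $h(x)\ge g(r/R)\ge g(1/R)/(1+r^2)$, the diagonal estimate follows.

For the last estimate, use equal-area coordinates $\xi\in\omega^\perp$, $|\xi|\le2$, for $\omega'$. They satisfy $|\omega'-\omega|=|\xi|$, $|\omega'-\omega-\xi|\le|\xi|^2$ and $\sigma(d\omega')=d\xi/4\pi$. Thus

$$(B_sv_x)(\omega)=v_x(\omega)\Big[e^{-|x\times\omega|^2/2s}+O\big(\min(1,(1+r)/s)\big)\Big].$$

Integrate this against the measure of $g$. The total error is at most $C\big(g(0)-g(\sqrt{1+r}/R)\big)$, which is $O(R^{-1/3})$ because $|\partial_pg|\le C$. ∎

## Appendix C: Adding the atoms one at a time

We prove Proposition 1. Call the cloud *dilute* if $b\le R^{1/1000}$; this includes regime I. In the dilute case put $L=R^{1/20}$, so that $b\le L^{1/50}$. Otherwise put $L=R^{\min(\varepsilon,10^{-3})/12}$, so that $\beta\ge L^4$. In both cases $\beta/R\le L^{-4}$. We take $2\nu<1-h(0)$.

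Let points arrive according to a Poisson process of intensity $\mu(dz)\,dt$. The first $N$ arrivals are our atoms, and the last of them arrives at time $t_N$. Put $t_*=1+N^{-1/2}\log N$. W.h.p. $|t_N-1|<t_*-1$, and up to time $t_*$ there are at most $2N$ arrivals, all in $\Omega$. In the dilute case, w.h.p. no ball of radius $4L$ contains four arrivals, because the expected number of such quadruples is $O(b^4L^9/R)$.

For $0\le t\le t_*$, define

$$U_t=\lambda-(t_*-t)A[(1-h)^{-1}],\qquad G_t=(U_t-H_t)^{-1},\qquad K_t(x,x')=\langle v_x,G_tv_{x'}\rangle.$$

Here $H_t$ is the sum of $v_zv_z^*$ over the points *accepted* up to time $t$. A point $z$ arriving at time $t$ is accepted if $z\in\Omega$ and $K_{t-}(z,z)\le1-\nu$. It then causes the jump

$$K_t(x,x')-K_{t-}(x,x')=\frac{K_{t-}(x,z)\,K_{t-}(z,x')}{1-K_{t-}(z,z)}.\tag{C1}$$

Since $U_t$ increases, we have $0\prec U_t-H_t\preceq\lambda$ at all times. Also $(t_*-1)\lambda/\beta=O(L^{-3})$, so $G_0=(1+O(L^{-3}))U^{-1}$ as quadratic forms.

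We run a second flow $\tilde G_t,\tilde K_t$ with the same accepted points, but with $\lambda+\eta$ and $h_{\lambda+\eta}$ in place of $\lambda$ and $h$, where $\eta=\beta/L$. As $h_{\lambda+\eta}\le h$, we have $\tilde G_t^{-1}\succeq G_t^{-1}+\eta$. In particular, the denominators in (C1) are at least $\nu$ for both flows.

The *relative size* of a kernel at $(x,x')$ is its modulus divided by $\sqrt{h(x)h(x')}$. By Lemma 2, $K_0$ has bounded relative size. The kernel $K_0-\tilde K_0$ is positive semidefinite, so by Lemmas 1(a) and 2 it has relative size $O(1/L)$.

In the dilute case, let $\chi_{xx'}(z)=\chi(\min(|z-x|,|z-x'|)/L)$. Here $\chi$ is Lipschitz, takes values in $[0,1]$, vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$. In the other case let $\chi_{xx'}=1$. Define

$$\mathcal E_t(x,x')=K_t(x,x')-K_0(x,x')-\sum_{s\le t}(1-\chi_{xx'}(z_s))\,(K_s-K_{s-})(x,x'),$$

where $z_s$ is the point accepted at time $s$. Let $D_t$ be the supremum over $\Omega^2$ of the relative sizes of $\mathcal E_t$ and of its analogue for the second flow.

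Let $T$ be the first time at which $D_t>L^{-3/2}$, or $\beta\|G_t\|>L$, or, in the dilute case, four arrivals lie in a ball of radius $4L$. We show that w.h.p. none of these happens by time $t_*$. All times below are at most $t_*$.

**Step 1: local structure before $T$.** We claim that for $t<T$:

1. $K_t$ and $\tilde K_t$ have bounded relative size on $\Omega^2$;
2. $K_t-\tilde K_t$ has relative size $O(1/L)$;
3. in the dilute case, both kernels have relative size $O(L^{-0.95})$ when $|x-x'|\ge L/2$.

Outside the dilute case this follows at once from $D_t\le L^{-3/2}$. In the dilute case, call a set $P\subset\Omega$ *closed* if it contains every point accepted by time $t$ that lies within distance $L$ of $P$. Any two points of $\Omega$ belong to a closed set with at most eight elements.

Take such a set. On $P\times P$, the sum defining $\mathcal E$ involves only points of $P$. The omitted part of each of their jumps is a jump of $\mathcal E$, so it has relative size at most $2L^{-3/2}$. The map (C1) is Lipschitz in relative size on bounded sets, as long as its denominator is at least $\nu/2$. Induction over the accepted points of $P$ therefore gives, for both flows:

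> (C2) Up to a relative error $O(L^{-3/2})$, the matrix $K_t|_P$ is obtained from $K_0|_P$ by applying (C1) at the accepted points of $P$. All denominators are at least $\nu/2$.

Claims 1 and 2 follow. For claim 3, split $P$ into two parts at distance at least $L/16$ from each other, one containing $x$ and the other $x'$. This is possible because $|P|\le8$. By Lemma 2 and (11), the entries of $K_0$ between the parts have relative size $O(b\log R/L)=O(L^{-0.95})$. Each application of (C1) preserves this order.

**Step 2: a bound on $\|G_tv_x\|$.** Before $T$ we have $\eta\|G_t\|\le1$. The inequality $\tilde G_t^{-1}\succeq G_t^{-1}+\eta$ then gives

$$G_t-\tilde G_t\succeq\tfrac\eta2G_t^2,\qquad G_t-\tilde G_t\succeq\eta\,\tilde G_t^2.$$

Combining these with claim 2, we obtain

$$\|G_tv_x\|^2+\|\tilde G_tv_x\|^2\le C\,h(x)/\beta\qquad(x\in\Omega,\ t<T).\tag{C3}$$

This is better by a factor $L$ than what the bound on $\|G_t\|$ alone would give. That gain closes the next two estimates.

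**Step 3: the error $D_t$.** We treat the first flow; the second is identical. Between jumps, $\partial_tG_t=-G_tA[(1-h)^{-1}]G_t$. Compensating the remaining jumps gives

$$\mathcal E_t(x,x')=\mathcal M_t(x,x')+\int_0^t\langle G_sv_x,\,A[d_s]\,G_sv_{x'}\rangle\,ds,\tag{C4}$$

where $\mathcal M$ is a martingale and

$$d_s(z)=\frac{\chi_{xx'}(z)\,\mathbf 1\{z\in\Omega,\ K_s(z,z)\le1-\nu\}}{1-K_s(z,z)}-\frac1{1-h(z)}.$$

Up to and including time $T$, the jumps of $\mathcal M$ have relative size $O(L^{-1.9})$. In the dilute case this is claim 3. Otherwise claim 1 bounds them by $Ch(z)\le CL^{-4}$. By (3) and (C3), the predictable variance of $\mathcal M$ is at most

$$Cn\sup_{s<T}\|G_sv_x\|^2\|G_sv_{x'}\|^2\le C\frac\beta R\,h(x)h(x')\le CL^{-4}h(x)h(x').$$

Freedman's inequality [21] states that a real martingale started at zero, with jumps at most $j$ and predictable variance at most $V$, reaches modulus $a$ with probability at most $2\exp(-a^2/(2V+2ja))$. So the relative size of $\mathcal M(x,x')$ stays below $L^{-1.8}$, except with probability $O(e^{-cL^{0.1}})$. When there are at most $2N$ arrivals, $\mathcal M$ is Lipschitz in $(x,x')$ with constant $R^C$. A union bound over a net of polynomial size makes the estimate uniform on $\Omega^2$.

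For the drift, call $z$ *exceptional* if $z\notin\Omega$ or, in the dilute case, if $z$ is within $L$ of $x$, of $x'$ or of an accepted point. At exceptional points $|d_s|\le C$. Elsewhere $K_s(z,z)=K_0(z,z)+\mathcal E_s(z,z)$, so $|d_s(z)|\le C(D_s+L^{-3})h(z)$.

Multiplication by $e^{ir\cdot\omega}$ is unitary and maps $v_z$ to $v_{z+r}$. Hence, in the dilute case, the union of the exceptional balls contributes at most

$$CnL^3(\|H_s\|+2)\le Cb^2L^3/R$$

to the norm of $A[|d_s|]$. Moreover $\mu(\Omega^c)$ is smaller than any power of $1/R$. Since $\|A[h]\|\le C\beta$, we obtain

$$\|A[|d_s|]\|\le C\beta\,(D_s+L^{-3}).\tag{C5}$$

Eqs. (C3)–(C5) give $D_t\le CL^{-1.8}+C\int_0^tD_s\,ds$ for $t\le T$, w.h.p. By Gronwall's lemma, $D_t\le CL^{-1.8}$. So w.h.p. the first condition is not the one that stops the process.

**Step 4: the norm of $G_t$.** Put $\hat G=\beta G_t$. For a fixed integer $q\ge2$, define

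$$\Phi_t=\operatorname{Tr}\big[\hat G^q-(\beta/\lambda)^q\big].$$

The operator in brackets is positive semidefinite and of trace class, and $\Phi_0\le C_qN$. For a positive trace class operator $B$,

$$\operatorname{Tr}[(1+\hat G^q)B]\le\|B\|\,\Phi_t+C_q\operatorname{Tr}B.\tag{C6}$$

An accepted point $z$ adds $ww^*$ to $\hat G$, where $w=[\beta(1-K(z,z))]^{-1/2}\hat Gv_z$. By (C3), $\|w\|^2\le Ch(z)\le C$. In the expansion of $\operatorname{Tr}[(\hat G+ww^*)^q-\hat G^q]$, Hölder's inequality bounds a term with $j$ factors $ww^*$ by $\|w\|^{2j-2}\langle w,\hat G^{q-j}w\rangle$. The jump of $\Phi$ is therefore at most

$$\frac q\beta\,\frac{\langle v_z,\hat G^{q+1}v_z\rangle}{1-K(z,z)}+\frac{C_q}\beta\,h(z)\,\langle v_z,(1+\hat G^q)v_z\rangle.$$

Add the motion between jumps. Before $T$, the drift of $\Phi$ is then at most

$$\frac q\beta\operatorname{Tr}\big[\hat G^{q+1}A[d_t]\big]+\frac{C_q}\beta\operatorname{Tr}\big[(1+\hat G^q)A[h]\big],$$

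where $d_t$ is now defined with $\chi_{xx'}=1$. The bound (C5) still holds for this $d_t$. Using (C6), $\|\hat G\|\le L$ and $D_t\le L^{-3/2}$, we bound the drift by $C_q(\Phi_t+LN)$. Hence $\mathbb E\,\Phi_{T\wedge t_*}\le C_qLN$, and

$$\mathbb P\big(\beta\|G_{T\wedge t_*}\|\ge L\big)\le C_qNL^{1-q}.$$

This tends to zero for large $q$, because $N\le R^5$ and $L$ is a fixed power of $R$. Thus w.h.p. the process is not stopped.

**Step 5: conclusion.** Let $I$ be the set of atoms accepted by time $t_N$. We have $0\preceq\lambda-U_{t_N}\preceq C\beta L^{-3}$ and $G_{t_N}^{-1}\succeq\beta/L$. So $\|H_I\|<\lambda$, and $(\lambda-H_I)^{-1}=(1+O(L^{-2}))G_{t_N}$ as quadratic forms.

In regime II, claim 1 gives $K_t(z,z)=O(1/\beta)$, so every atom is accepted. Each application of (C1) makes a relative change $O(1/\beta)$. The bound on $D_t$ and Lemma 2 then give part (a).

In regime I, every cluster is closed and has at most three atoms, and w.h.p. no atom lies within $L$ of the origin. Lemma 2 gives $K_0|_{\mathcal C}=\mathsf K_\lambda(\mathcal C)+o(1)$, since $k_\lambda$ is Lipschitz in $y$. Now (C2) yields (12) and the value of $K(0,0)$. Up to $o(1)$, its denominators are the pivots of $1-\mathsf K_{JJ}$, which is therefore uniformly positive. Claim 3 handles atoms in different clusters.

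Finally, suppose that an atom $z\in\mathcal C$ is rejected. By (C2) just before its arrival, the pivot of $1-\mathsf K_\lambda(\mathcal C)$ at $z$, after the previously accepted atoms are eliminated, is less than $\nu+o(1)$. Every pivot of a positive definite matrix is at least its smallest eigenvalue. Hence $\|\mathsf K_\lambda(\mathcal C)\|\ge1-2\nu$. ∎
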